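# Sharp Exponential Bounds on the Convergence Time and Error of Gaussian SPAWN

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaussian SPAWN (gSPAWN) estimates local sensor parameters with one fixed size broadcast per sensor per iteration. It is known to converge for scalar relative measurements, and simulations have suggested that it is faster than diffusion and about as accurate. We determine its worst-case performance in this setting, with $n$ sensors, one reference node, and noise variances that lie in $[1,\kappa]$ and are equal in the two directions of each link. If $\kappa$ tends to infinity subexponentially in $n$, the worst-case relaxation time is $2^{n+o(n)}$, and the worst-case steady-state mean-square deviation for a fixed set of measurements is $4^{n+o(n)}$. The worst-case relaxation time is polynomial if and only if $\kappa=1+O(\ln n/n)$. In comparison, the Jacobi method and diffusion with suitable fixed weights have time and error polynomial in $n$ and $\kappa$. The slowdown does not require an adversary. On a line with independent link variances drawn from any nondegenerate law on $[1,\kappa]$, the logarithm of the relaxation time is of order $\sqrt n$, and we find its limit distribution.

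## I. Introduction

In cooperative localization and clock synchronization, each sensor estimates its own parameter from noisy measurements relative to its neighbors. Belief propagation solves this problem by sending a different message along each link. The SPAWN method of Wymeersch, Lien and Win [1] lets each sensor broadcast a single belief instead.

Leng, Tay, Quek and Shin [2] analyzed the Gaussian version, gSPAWN. They proved convergence in mean and mean-square stability under conditions that include scalar relative measurements on every connected undirected network. In their simulations, with 8 and 25 nodes, gSPAWN was much faster than adapt-then-combine (ATC) diffusion [3] and had a similar error. Du, Liu and Rao [4] studied the same type of recursion under the name linear scaling belief propagation. They proved convergence with delays and packet drops, and observed errors near the Cramér–Rao bound. Li and Wu [5] gave convergence conditions for higher-order graphical models. To our knowledge, the dependence of the convergence time and the error on the network size has not been determined.

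There is good reason to expect polynomial bounds. Averaging with unbalanced or time-varying weights can be very slow [6], but physical links are usually *reciprocal*: the noise variance is the same in both directions. On such networks, the Jacobi method for relative measurements [7] is governed by a reversible random walk, and it converges in polynomial time. The gSPAWN weights differ from the Jacobi weights only in that they also account for the confidence reported by each neighbor.

In this paper, we ask whether the guarantees of [2] can be strengthened to polynomial bounds on reciprocal networks. They cannot, even for scalar measurements. For variances in $[1,\kappa]$, we prove the following.

1. On every network, the relaxation time is at most $28\kappa n^3\min\{2,\sqrt\kappa\}^n$ (Theorem 1). Line networks approach the base 2 as $\kappa$ grows. The corresponding base for the mean-square deviation (MSD) with fixed measurements is 4, even if neighbors share their measurements (Theorem 3).
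2. In any family of graphs of subexponential growth, such as planar grids, variances with a bounded ratio can force relaxation time $(2-\epsilon)^D$. Here $D$ is the largest hop distance from the reference node, and is assumed large (Corollary 1).
3. Any two distinct noise levels give exponential relaxation time on some trees (Proposition 3). On a line with nondegenerate i.i.d. variances, the relaxation time is $\exp(\Theta(\sqrt n))$ in probability (Theorem 4).

The cause is that a reported confidence depends on nearby noise levels much more than on the distance to the reference node. A sawtooth pattern of noise levels can therefore make the sensors favor, on balance, information from the wrong direction. This is analogous to the ratchet effect of state-dependent diffusion [8]. With random noise levels, one obtains the traps of Sinai's random walk [9]. The main difficulty is that the weights cannot be chosen freely, since they solve a nonlinear fixed point equation.

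Section II gives the model. Section III recalls gSPAWN and bounds the performance of two competing methods. Section IV contains the worst-case analysis, Section V treats localization with random link variances, and Section VI concludes.

*Notations:* The spectral radius of $A$ is $r(A)$, and $A\preceq B$ means that $B-A$ is positive semi-definite. We write $\mathbb E$ and $\mathbb P$ for expectation and probability, and $\Rightarrow$ for convergence in distribution. Distances in graphs are hop distances. A sphere of radius $k$ is the set of nodes at distance exactly $k$ from a given node.

## II. System Model

The network $\mathcal G$ consists of a reference node $0$ and sensors $1,\dots,n$. Sensor $i$ has a real parameter $s_i$ and a neighbor set $\mathcal B_i$. At iteration $l$, it uses the measurements

$$d_{ij}^{(l)}=s_i-s_j+\omega_{ij}^{(l)},\qquad j\in\mathcal B_i .$$

The following assumption is in force throughout.

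**Assumption 1.**

(i) The graph $\mathcal G$ is simple, undirected and connected, and $s_0=0$ is known exactly.

(ii) The noise $\omega_{ij}^{(l)}$ has mean zero and known variance $c_{ij}=c_{ji}\in[1,\kappa]$.

(iii) The noise follows one of three models.

- *Static:* $\omega_{ij}^{(l)}=\omega_{ij}$, independent over ordered pairs $(i,j)$.
- *Shared:* $\omega_{ij}^{(l)}=\omega_{ij}=-\omega_{ji}$, independent over links.
- *Adaptive:* the noises are independent over ordered pairs and over $l$.

This is the model of [2] with all coefficient matrices equal to the scalar 1. The convergence analysis in [2] allows new measurements at each iteration, and its localization application uses a fixed set. The shared model describes neighbors that agree on a single measurement for their link, as in [4].

## III. The Gaussian SPAWN Algorithm

In this section, we recall the algorithm, express its performance through one quantity, and compare it with two other methods.

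### A. Beliefs and Performance Measures

Node $i$ broadcasts a mean $\mu_i^{(l)}$ and a variance $p_i^{(l)}$. Both are always zero at the reference node. Sensors start from $\mu_i^{(0)}=0$ and $p_i^{(0)}\in(0,4\alpha]$, where $\alpha\ge1$. This includes the initialization in [2]. The updates are

$$\frac1{p_i^{(l)}}=\sum_{j\in\mathcal B_i}\frac1{c_{ij}+p_j^{(l-1)}},\qquad 
\mu_i^{(l)}=\sum_{j\in\mathcal B_i}Q_{ij}^{(l)}\big(\mu_j^{(l-1)}+d_{ij}^{(l)}\big),\tag{1}$$

where $Q_{ij}^{(l)}=p_i^{(l)}/(c_{ij}+p_j^{(l-1)})$. The variances converge (see [2, Theorem 1] or Lemma 3 below), and the limits satisfy

$$\frac1{p_i}=\sum_{j\in\mathcal B_i}\frac1{c_{ij}+p_j},\qquad Q_{ij}=\frac{p_i}{c_{ij}+p_j},\qquad p_0=0.\tag{2}$$

We set $Q_{ij}=0$ for non-neighbors. The $Q_{ij}$ are the transition probabilities of a random walk $(X_k)$ that is absorbed at node $0$. Let $Q=(Q_{ij})_{i,j\ge1}$. Absorption is certain, so $r(Q)<1$. Define

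$$\tau=\frac1{1-r(Q)},\qquad N=(I-Q)^{-1},\qquad g=\max_jN_{jj}.$$

We call $\tau$ the *relaxation time*. The entry $N_{ij}$ is the expected number of visits to $j$ from $i$, so $0\le N_{ij}\le N_{jj}$.

Let $\tilde\mu_i^{(l)}=\mu_i^{(l)}-s_i$, and let $\mathrm{MSD}=\lim_l\mathbb E\|\tilde\mu^{(l)}\|^2$. Neither $\tau$ nor the MSD depends on the initialization.

**Lemma 1.** We have $g\le\tau\le ng$, and

$$\begin{aligned}
g^2/n\le\ &\mathrm{MSD}\le\kappa n^2g^2&&\text{in the static model},\\
g/(2n)\le\ &\mathrm{MSD}\le\kappa n^2g&&\text{in the adaptive model},\\
&\mathrm{MSD}\le\kappa n^3g^2&&\text{in the shared model}.
\end{aligned}$$

*Proof:* The number $\tau=r(N)$ lies between the largest diagonal entry and the largest row sum of $N$. This gives the first claim.

From (1), $\tilde\mu^{(l)}=Q^{(l)}\tilde\mu^{(l-1)}+\xi^{(l)}$, where $\xi_j^{(l)}=\sum_kQ_{jk}^{(l)}\omega_{jk}^{(l)}$. The variance of $\xi_j^{(l)}$ tends to

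$$v_j=\sum_{k\in\mathcal B_j}Q_{jk}^2c_{jk}\in[1/n,\kappa].$$

Since $Q^{(l)}\to Q$ and $r(Q)<1$, the recursion is eventually a uniform contraction in a suitable norm, and we may pass to the limit.

In the static and shared models, $\tilde\mu^{(l)}\to N\xi$ in mean square, where $\xi=\lim_l\xi^{(l)}$. In the static model, the $\xi_j$ are independent, so $\mathrm{MSD}=\sum_{i,j}N_{ij}^2v_j$. In the shared model, the triangle inequality bounds the standard deviation of each entry of $N\xi$ by $ng\sqrt\kappa$.

In the adaptive model, $\mathrm{MSD}=\sum_{k\ge0}\sum_{i,j}[(Q^k)_{ij}]^2v_j$. This is at most $\kappa\sum_{i,j}N_{ij}$, and at least $n^{-1}\sum_kr(Q)^{2k}\ge\tau/(2n)$. ∎

### B. Comparison with Jacobi and Diffusion Methods

Adding the measurements along shortest paths gives an unbiased estimator with MSD at most $\kappa n^2$. The estimation problem itself is therefore well behaved. The following standard estimates show that two iterative methods are also well behaved.

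The Jacobi method [7] uses the mean update in (1) with weights proportional to $1/c_{ij}$. In ATC diffusion [3], every node, including node $0$, keeps an estimate of $(s_1,\dots,s_n)$. Each sensor takes a gradient step on half the sum of its squared residuals, and all nodes then average with their neighbors. We take the step size and the weight of each neighbor to be $1/(2n)$.

**Proposition 1.** The Jacobi method has relaxation time at most $\kappa n^3$, and the above ATC method has relaxation time $O(n^5)$. Both have MSD at most $(\kappa n)^{O(1)}$.

*Proof:* For the Jacobi walk, $N_{jj}$ equals $\sum_k1/c_{jk}$ times the effective resistance between $j$ and $0$, with link resistances $c_{ij}$ [10]. Hence $N_{jj}\le\kappa n^2$, and the proof of Lemma 1 applies.

The ATC error matrix is $(I-A)(I-B)$, where $0\preceq A,B\preceq I$ and

$$2n\,x^TAx=\sum_{\text{links }\{i,j\}}\sum_{k\ge1}(x_{ik}-x_{jk})^2,\qquad 
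2n\,x^TBx=\sum_{i\ge1}\sum_{j\in\mathcal B_i}(x_{ii}-x_{ij})^2 .$$

Here $x_{ik}$ is node $i$'s error in $s_k$, and $x_{i0}=0$. Thus $2n(A+B)$ is the grounded Laplacian of a connected graph with $n(n+1)$ ungrounded vertices. Its inverse has trace at most $[n(n+1)]^2$, so $A+B\succeq\lambda I$ with $\lambda=1/(8n^5)$.

For a unit vector $x$, let $y=(I-B)x$ and $z=(I-A)y$. Then

$$\|z\|^2\le1-x^TBx-y^TAy\le1-y^T(A+B)y\le1-\lambda\|z\|^2 .$$

The error matrix therefore has norm at most $(1+\lambda)^{-1/2}$. The noise added in each iteration has second moment at most $\kappa n^{O(1)}$, and summing a geometric series bounds the MSD. ∎

## IV. Worst-Case Analysis of gSPAWN

In this section, we first bound the belief variances. We then prove upper and lower bounds on $g$, and combine them.

### A. Belief Variances

For a link $\{u,v\}$, define

$$\gamma_{uv}=\frac{c_{uv}+p_u}{c_{uv}+p_v}.$$

If all link variances are equal, the product of these ratios along a path telescopes. Otherwise, it may grow exponentially.

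**Lemma 2.** Every positive solution of (2) has the following properties.

(i) On each link, $|p_u-p_v|\le c_{uv}$, and hence $1/2\le\gamma_{uv}\le2$.

(ii) If sensor $i$ has two links with variances $c$ and $c'$, then $p_i\le2\sqrt{cc'}$.

(iii) For every sensor $i$, we have $1/|\mathcal B_i|\le p_i\le3\kappa$.

*Proof:* Keeping one term in (2) gives $p_u\le c_{uv}+p_v$, which proves (i). Keeping two terms and using (i) gives

$$\frac1{p_i}\ge\frac1{2c+p_i}+\frac1{2c'+p_i},$$

which is equivalent to (ii). The lower bound in (iii) is immediate. A sensor of degree at least two has $p_i\le2\kappa$ by (ii). A sensor of degree one is adjacent to such a sensor or to node $0$, so (i) completes the proof. ∎

Let $\rho=4\kappa/(1+4\kappa)$. For $c\ge1$ and $0<p\le4\kappa$, the derivative of $\ln(c+p)$ with respect to $\ln p$ is at most $\rho$. Hence the variance update $\mathcal T$ in (1) satisfies

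$$\Big|\ln\frac{(\mathcal Tp)_i}{(\mathcal Tp')_i}\Big|\le\rho\max_{j\in\mathcal B_i\setminus\{0\}}\Big|\ln\frac{p_j}{p'_j}\Big|,\qquad p,p'\in(0,4\kappa]^n.\tag{3}$$

Contraction in this metric is used for ordinary Gaussian belief propagation in [11].

**Lemma 3.** The variances converge to the unique positive solution of (2). If the maximum degree is $\Delta$, there is an integer $l_0\le2\log_2\alpha+C(\kappa,\Delta)$ such that

$$\sum_{l>l_0}\max_i\sum_{j\in\mathcal B_i}\big|Q_{ij}^{(l)}-Q_{ij}\big|\le\frac14 .$$

*Proof:* Let $m_l=\max_ip_i^{(l)}$. At iteration $l+1$, a sensor of degree at least two has variance at most $(\kappa+m_l)/2$. A sensor of degree one has variance at most $\kappa$ plus its neighbor's previous variance. Therefore

$$m_{l+1}\le\kappa+m_l,\qquad m_{l+2}\le\tfrac32\kappa+\tfrac12m_l .$$

It follows that $p_i^{(l)}\in[1/\Delta,4\kappa]$ for $l\ge l_1=2\lceil\log_2(4\alpha)\rceil$. Convergence and uniqueness now follow from (3) and Lemma 2(iii).

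For $l>l_1$, we obtain $|\ln(Q_{ij}^{(l)}/Q_{ij})|\le2\rho^{\,l-1-l_1}\ln(4\kappa\Delta)$. Apply $|x-y|\le(x+y)|\ln(x/y)|$ and sum over $j$ and $l$. ∎

### B. An Upper Bound for All Networks

**Theorem 1.** Under Assumption 1,

$$g\le28\kappa n^2\beta^n,\qquad \beta=\min\{2,\sqrt\kappa\}.$$

For all sufficiently large $\kappa$, the bound also holds with $\beta=2-c_*\ln\ln\kappa/\ln\kappa$, where $c_*>0$ is an absolute constant.

*Proof:* Give a directed forest $F$ the weight $w(F)=\prod_{(u\to v)\in F}Q_{uv}$. By Cramer's rule and the directed matrix tree theorem [12],

$$N_{jj}=\frac{\sum_Fw(F)}{\sum_Tw(T)} .$$

Here $T$ ranges over spanning trees directed toward $0$. The forests $F$ are spanning and have two components, directed toward $0$ and $j$.

Given $F$, choose a link $\{u,v\}$ with $u$ in the component of $j$ and $v$ in that of $0$. Reverse the path $u=u_0\to\dots\to u_k=j$ and add $u\to v$. This gives a tree $T$. Since $(T,u)$ determines $F$, each tree arises at most $n$ times. By (2),

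$$\frac{w(F)}{w(T)}=\frac{c_{uv}+p_v}{p_j}\,\Gamma\le4\kappa n\,\Gamma,\qquad \Gamma=\prod_{i=1}^k\gamma_{u_{i-1}u_i}.$$

It remains to show that $\Gamma\le7\beta^n$. For $\beta=2$, this follows from Lemma 2(i).

Suppose that $\kappa\le4$. The ratio $(c+p)/(\sqrt\kappa+p)$ lies between $1$ and $c/\sqrt\kappa$, so on every link

$$\gamma_{uv}\le\sqrt\kappa\,\frac{\sqrt\kappa+p_u}{\sqrt\kappa+p_v}.$$

Telescoping gives $\Gamma\le(1+3\sqrt\kappa)\kappa^{n/2}\le7\kappa^{n/2}$.

For the last claim, let

$$\delta=1/\kappa,\qquad\lambda=\frac{\ln(3/2)}{\ln(1+\kappa^2)},\qquad\beta=2(\ln\kappa)^{-\lambda/2}.$$

Then $2-\beta=\Theta(\ln\ln\kappa/\ln\kappa)$. For large $\kappa$, we have $\beta\ge3/2$ and $\beta\ge2+\delta-(\ln\kappa)^{-1/2}$. For a link $\{u,v\}$, put $y=(\delta+p_u)/(\delta+p_v)$. We show that $\gamma_{uv}\le\beta y^\lambda$.

*Case $y\le1$:* Here $\gamma_{uv}\le1$. Lemma 2(i) gives $1/y\le1+\kappa^2$, so $y^\lambda\ge2/3$.

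*Case $y\ge\sqrt{\ln\kappa}$:* Here $\beta y^\lambda\ge2\ge\gamma_{uv}$.

*Case $1<y<\sqrt{\ln\kappa}$:* We have $c_{uv}+p_v\ge\max\{1,p_u\}\ge(\delta+p_u)/(1+\delta)$. Hence

$$\gamma_{uv}=1+\frac{p_u-p_v}{c_{uv}+p_v}\le1+(1+\delta)\Big(1-\frac1y\Big)\le\beta .$$

Telescoping now gives $\Gamma\le(1+3\kappa^2)^\lambda\beta^n\le7\beta^n$. ∎

### C. Lower Bounds

The next theorem places a sawtooth of noise levels on a given graph. Its second part concerns the actual iterates, with their time-varying weights.

**Theorem 2.** Let $t$ be a sensor at distance $D$ from node $0$ in a connected graph. Let $3\le K\le D$ be an integer, and suppose that every sphere of radius at most $K$ has at most $S$ nodes, where $S\ge2$. Put

$$\kappa=(4KS)^{K+6},\qquad\Lambda=\frac{2^K}{1000S^2}.$$

There are reciprocal link variances in $[1,\kappa]$ for which the following hold.

(i) $N_{tt}\ge\Lambda^{\lfloor D/K\rfloor-1}$.

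(ii) Suppose that $s_i\ge1$ for all sensors, and that $m=\lfloor(D-l_0)/K\rfloor\ge1$, with $l_0$ as in Lemma 3. Then $\mathbb E\tilde\mu_t^{(l)}\le-1/2$ for all $l\le\Lambda^{m-1}/4$.

*Proof:* We construct a function that grows exponentially with the distance from $t$, and whose mean along the walk can increase only at $t$.

*Step 1: the variances.* The *level* of a node is its distance from $t$. For each $v\ne t$, choose a neighbor $\pi(v)$ whose level is smaller by one. Let $M=\lfloor D/K\rfloor$. A node of level $bK+h$, with $0\le b<M$ and $0\le h<K$, has *band* $b$ and *height* $h$. Node $0$ belongs to no band.

Let $\theta=4KS$. If $v$ has height $h\ge1$, call the link $\{\pi(v),v\}$ *strong*, call $v$ a *child* of $\pi(v)$, and give the link variance

$$c_v=\theta^{\max\{h-2,0\}}.$$

All other links are *weak* and have variance $\kappa=\theta^{K+6}$.

*Step 2: estimates on strong links.* One end of each strong link has degree at least two. Lemma 2(i) and (ii) therefore give

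$$c_v+p_{\pi(v)}\le2c_v+2\sqrt{c_v\kappa}\le4\sqrt{c_v\kappa}.\tag{4}$$

Suppose that $v$ has height at least 3. Its ancestor at height 1 has two links of variance 1, so its belief variance is at most 2. By Lemma 2(i) and induction, the ancestor at height $k\ge2$ has belief variance at most $3\theta^{k-2}$. Thus $p_{\pi(v)}\le3c_v/\theta$.

All other links at $v$ have variance at least $\theta c_v$, and there are at most $S$ of them. Hence $p_v\ge c_v/(1+S/\theta)\ge c_v(1-S/\theta)$. Since $\theta\ge K(S+3)$,

$$\gamma_{\pi(v)v}\le\frac{1+3/\theta}{2-S/\theta}\le\frac12\Big(1+\frac1K\Big).$$

At heights 1 and 2, we use $\gamma_{\pi(v)v}\le2$. The product of these ratios along a chain of children from height $h$ to height $k$ is therefore at most $16e\,2^{h-k}\le44\cdot2^{h-k}$.

*Step 3: the function.* For a node $u$ of height $h$, define recursively

$$J_u=S\,4^{h+1-K}+\sum_{v\text{ child of }u}\gamma_{uv}J_v .$$

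The node $u$ has at most $S$ descendants at each height, so Step 2 gives

$$J_u\le44S^2\sum_{k=h}^{K-1}2^{h-k}4^{k+1-K}\le176S^2\,2^{h-K}.\tag{5}$$

Let $\varphi=0$ at height 0. For a child $v$, let

$$\varphi(v)=\varphi(\pi(v))+(c_v+p_{\pi(v)})J_v/\kappa .$$

At height $h$, we have $\sqrt{c_v/\kappa}\le\theta^{-3}2^{h-K}$. By (4) and (5), the increment of $\varphi$ is at most $704S^2\theta^{-3}4^{h-K}\le\frac34\,4^{h-K}$. Summing the increments gives

$$0\le\varphi(u)\le4^{h-K}\quad\text{at height }h.\tag{6}$$

Let $F_b=\sum_{k=0}^{b-1}\Lambda^k$. Define $f(u)=F_b+\Lambda^b\varphi(u)$ in band $b$, and $f(u)=F_M$ outside the bands.

*Step 4: the drift inequality.* We claim that every sensor $u\ne t$ satisfies

$$\sum_{v\in\mathcal B_u}\frac{f(v)-f(u)}{c_{uv}+p_v}\le0.\tag{7}$$

This is clear outside the bands, where $f$ is maximal. Let $u$ have band $b$ and height $h$. A neighbor's level exceeds that of $u$ by at most one. Hence (6) gives $f(v)-f(u)\le\Lambda^b4^{h+1-K}$ for all neighbors $v$, including when $h=K-1$.

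The weak links not leading to $\pi(u)$ contribute at most $S\Lambda^b4^{h+1-K}/\kappa$ to (7). Each child $v$ contributes exactly $\Lambda^b\gamma_{uv}J_v/\kappa$. Thus all neighbors other than $\pi(u)$ together contribute at most $\Lambda^bJ_u/\kappa$.

If $h\ge1$, then $\pi(u)$ contributes exactly $-\Lambda^bJ_u/\kappa$, and (7) follows.

If $h=0$, then $b\ge1$, and (6) gives $f(u)-f(\pi(u))\ge\frac34\Lambda^{b-1}$. By Lemma 2(iii), the contribution of $\pi(u)$ is at most $-3\Lambda^{b-1}/(16\kappa)$. By (5), $\Lambda J_u\le0.176<3/16$, and (7) again follows.

*Step 5: conclusion.* We have $f(t)=0$, and $f\le1$ on the neighbors of $t$. For the walk started at $t$, (7) gives

$$\mathbb Ef(X_k)\le\sum_{k'<k}\mathbb P(X_{k'}=t)\le\min\{k,N_{tt}\}.\tag{8}$$

Letting $k\to\infty$ gives $N_{tt}\ge f(0)=F_M\ge\Lambda^{M-1}$, which is (i).

For (ii), note that $\mathbb E\tilde\mu^{(l)}=-Q^{(l)}\cdots Q^{(1)}s$. Thus $-\mathbb E\tilde\mu_t^{(l)}$ is at least the probability that a walk from $t$, with successive kernels $Q^{(l)},\dots,Q^{(1)}$, is not absorbed. This probability is 1 if $l\le l_0$, since $l_0<D$.

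For $l>l_0$, Lemma 3 lets us couple the first $l-l_0$ steps with those of $(X_k)$, with failure probability at most $1/4$. At levels $mK$ and above, $f\ge\Lambda^{m-1}$. By (8), the probability that $X_{l-l_0}$ is at such a level is at most $l\Lambda^{1-m}\le1/4$. From a level below $mK\le D-l_0$, the remaining $l_0$ steps cannot reach node $0$. The walk therefore survives with probability at least $1/2$. ∎

A family of graphs has *subexponential growth* if its spheres of radius at most $K$ have at most $S(K)$ nodes, where $\ln S(K)=o(K)$. Lines have $S(K)=2$, and planar rectangular grids have $S(K)=4K$.

**Corollary 1.** For each family of connected graphs of subexponential growth and each $\epsilon\in(0,1)$, there is a $\kappa$ with the following property. If a graph in the family has a sensor at sufficiently large distance $D$ from node $0$, then some reciprocal variances in $[1,\kappa]$ give $\tau\ge g\ge(2-\epsilon)^D$.

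*Proof:* Fix $K$ with $\Lambda^{1/K}>2-\epsilon$, and apply Theorem 2(i) and Lemma 1. ∎

Shared measurements on a tree are always mutually consistent, so gSPAWN eventually returns their sums along paths. A single triangle removes this protection.

**Proposition 2.** Take the line $0,1,\dots,t$ with the variances of Theorem 2. Add two sensors $y,z$, and three links with $c_{ty}=c_{yz}=25$ and $c_{zt}=50$. In the shared model,

$$\mathrm{MSD}\ge c'\Lambda^{2\lfloor t/K\rfloor-2},$$

where $c'>0$ is an absolute constant.

*Proof:* Extend $f$ by $f(y)=f(z)=0$. Step 2 above uses only Lemma 2 and the links at nodes of positive height. The proof of Theorem 2(i) therefore still applies, and $N_{tt}\ge\Lambda^{\lfloor t/K\rfloor-1}$.

The coefficient of $\omega_{yz}$ in the limiting error $(N\xi)_t$ is $N_{ty}Q_{yz}-N_{tz}Q_{zy}$. From $N=I+NQ$,

$$N_{ty}=N_{tt}Q_{ty}+N_{tz}Q_{zy},\qquad N_{tz}=N_{tt}Q_{tz}+N_{ty}Q_{yz}.$$

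Solving these equations shows that the coefficient equals

$$N_{tt}\,\frac{Q_{ty}Q_{yz}Q_{zt}-Q_{tz}Q_{zy}Q_{yt}}{1-Q_{yz}Q_{zy}} .$$

Sensor $t$ has links of variances 1 and 25, so $p_t\le10$. Also, (2) gives $p_z\ge50/3$. Hence

$$\frac{Q_{ty}Q_{yz}Q_{zt}}{Q_{tz}Q_{zy}Q_{yt}}=\frac{25+p_t}{50+p_t}\cdot\frac{50+p_z}{25+p_z}\le\frac7{12}\cdot\frac85=\frac{14}{15}.$$

By Lemma 2, $p_t,p_y,p_z\in[1/3,100]$, so $Q_{tz}Q_{zy}Q_{yt}$ is bounded below by a positive absolute constant. The magnitude of the coefficient is thus at least a constant times $N_{tt}$. Since $\omega_{yz}$ is independent of the noises on the other links, the claim follows. ∎

We next consider variance ratios close to one.

**Lemma 4.** Let $\mathcal G$ be a tree, and label the path from the reference node to a sensor $t$ as $0,1,\dots,t$. Let $c_k=c_{k-1,k}$. Then

$$N_{tt}=\frac1{p_t}\sum_{k=1}^t(c_k+p_k)\prod_{i=k}^t\gamma_{i-1,i}.\tag{9}$$

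*Proof:* The function $u\mapsto N_{ut}$, with $N_{0t}=0$, takes the same value on a side branch as at its point of attachment. Let $x_k=(N_{kt}-N_{k-1,t})/(c_k+p_{k-1})$. The identity $N=I+QN$ gives $x_t=1/p_t$, and $x_k=\gamma_{k,k+1}x_{k+1}$ for $k<t$. Summing $(c_k+p_{k-1})x_k$ over $k$ gives (9). ∎

**Proposition 3.** For every $\kappa>1$ and $n\ge9$, there is a tree with link variances in $\{1,\kappa\}$ such that

$$g\ge\Big(1+\frac{\kappa-1}{8\kappa+4}\Big)^{\lfloor n/9\rfloor}.$$

*Proof:* Let $m=\lfloor n/9\rfloor$. Take a path $0,\dots,2m$ with $c_{2k-1}=\kappa$ and $c_{2k}=1$. Attach seven leaves, by links of variance 1, to each of $2,4,\dots,2m$. Attach any remaining sensors to node $0$.

Each odd node of the path has degree two, so $p_{2k-1}\ge1/2$. Each even sensor of the path satisfies $1/p_{2k}\ge7/(2+p_{2k})$, so $p_{2k}\le1/3$. Consequently,

$$\prod_{i=1}^{2m}\gamma_{i-1,i}
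=\frac1{1+p_{2m}}\prod_{k=1}^m\frac{\kappa+p_{2k-2}}{1+p_{2k-2}}\cdot\frac{1+p_{2k-1}}{\kappa+p_{2k-1}}
\ge\frac34\Big(\frac{9\kappa+3}{8\kappa+4}\Big)^m .$$

Keep the first term of (9), and use $(c_1+p_1)/p_{2m}\ge3$. ∎

### D. Worst-Case Relaxation Time and MSD

In the following theorem, worst cases are taken over all networks satisfying Assumption 1 with the given $n$ and $\kappa$. Let $\tau^*(n,\kappa)$ be the worst-case relaxation time.

**Theorem 3.**

(i) If $\kappa_n\to\infty$ and $\ln\kappa_n=o(n)$, then $\tau^*(n,\kappa_n)=2^{n+o(n)}$. The worst-case MSD is $4^{n+o(n)}$ in the static and shared models, and $2^{n+o(n)}$ in the adaptive model.

(ii) For fixed $\kappa>1$, both the lower and upper limits of $\tau^*(n,\kappa)^{1/n}$ as $n\to\infty$ lie strictly between 1 and 2. Both are

$$1+\Theta(\kappa-1)\ \text{ as }\kappa\downarrow1,\qquad 2-\Theta\Big(\frac{\ln\ln\kappa}{\ln\kappa}\Big)\ \text{ as }\kappa\to\infty .$$

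(iii) We have $\tau^*(n,\kappa_n)=n^{O(1)}$ if and only if $\kappa_n=1+O(\ln n/n)$.

*Proof:* The upper bounds follow from Theorem 1, Lemma 1 and the monotonicity of $\tau^*$ in $\kappa$.

On a line, Theorem 2 applies with $S=2$ and $D=n$. If $K>12$ is fixed and $\kappa\ge(8K)^{K+6}$, it gives

$$g\ge2^{(1-12/K)n-O(K)} .$$

In (i), every fixed $K$ is admissible for large $n$. The lower bounds then follow from Lemma 1 and, for the shared model, from Proposition 2.

In (ii), the largest admissible $K$ is asymptotic to $\ln\kappa/\ln\ln\kappa$ as $\kappa\to\infty$. Proposition 3 supplies the other lower bounds in (ii), and the necessity in (iii). ∎

### E. Numerical Example and Discussion

The large value of $\kappa$ in Theorem 2 is used to bring the base close to 2. A much smaller ratio already has a strong effect. Consider a line with $n=3m+1$ sensors, whose link variances, starting from the reference node, are

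$$288,68,5,\quad258,68,5,\quad\dots,\quad258,68,5,\quad150 .$$

Substitution in (2) shows that the limiting belief variances are exactly

$$72,28,30,\quad72,28,30,\quad\dots,\quad72,28,30,\quad180 .$$

In each period, the weights given to the neighbor nearer the reference node are $1/4$, $1/5$ and $10/11$. The first term of (9) gives $N_{nn}\ge(6/5)^m$.

For $n=301$, the relaxation time exceeds $8\times10^7$. In the static model, the last sensor has limiting mean-square error at least $150N_{nn}^2>10^{18}$, although it reports a variance of 180. Simply adding the measurements along the line gives mean-square error $33{,}280$.

These results do not conflict with the simulations in [2], whose networks are small. They show that the observed advantage over diffusion cannot be extended to a guarantee for large networks.

## V. Application to Localization with Random Link Variances

In the non-line-of-sight model of [2, Section V], convergence is proved when all scatterers are parallel or orthogonal. The noise covariances are then diagonal in a common basis, and gSPAWN splits into one copy of (1) per coordinate. Our results apply to each coordinate if the covariances are reciprocal and the reference position is known.

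In this section, we consider sensors along a corridor or road. The network is the line $0,1,\dots,n$, and the variances $c_i=c_{i-1,i}$ are drawn at random and then held fixed.

### A. The Potential of a Line Network

Let $c=(c_i)_{i\in\mathbb Z}$ take values in $[1,\kappa]$. The variance update preserves the interval $[\inf c,\sup c]$. By (3), the equations

$$\frac1{\bar p_i}=\frac1{c_i+\bar p_{i-1}}+\frac1{c_{i+1}+\bar p_{i+1}},\qquad i\in\mathbb Z,\tag{10}$$

have a unique solution in $[1,\kappa]^{\mathbb Z}$, and its entries lie in that interval. The same contraction argument gives three further properties.

- **(L1)** If $c$ and $c'$ agree on the $k$ links on each side of node $i$, then $|\ln(\bar p_i/\bar p_i')|\le\rho^k\ln\kappa$.
- **(L2)** We have $\sup_i|\ln(\bar p_i/\bar p'_i)|\le(1-\rho)^{-1}\sup_i|\ln(c_i/c_i')|$.
- **(L3)** The solution of (2) on the finite line satisfies $|\ln(p_i/\bar p_i)|\le\rho^{\min\{i-1,n-i\}}\ln(3\kappa)$ for $1\le i\le n$.

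Define

$$\phi_i=\ln\frac{c_i+\bar p_{i-1}}{c_i+\bar p_i},\qquad V_j=\sum_{i=1}^j\phi_i .$$

By (L3), $\sum_{i=1}^n|\ln\gamma_{i-1,i}-\phi_i|$ is bounded by a constant depending only on $\kappa$. Lemmas 2 and 4 then give

$$\ln g=\max_{0\le k\le j\le n}(V_j-V_k)+O(\ln n),\tag{11}$$

uniformly over the link variances.

We must rule out the possibility that the $\phi_i$ telescope, as they do for equal variances. The next lemma does so, and is proved in the Appendix.

**Lemma 5.** For any $1\le a<b\le\kappa$, there is a periodic sequence with values in $\{a,b\}$ for which the sum of the $\phi_i$ over one period is nonzero.

### B. A Limit Law

**Theorem 4.** Let the link variances of the line be i.i.d., with a law on $[1,\kappa]$ that is not a point mass. There is a constant $\sigma>0$, depending on this law, such that

$$\frac{\ln\tau}{\sigma\sqrt n}\ \Rightarrow\ \max_{0\le x\le1}|W(x)|,$$

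where $W$ is a standard Brownian motion. The same limit holds with $\ln\tau$ replaced by $\frac12\ln\mathrm{MSD}$ in the static model, or by $\ln\mathrm{MSD}$ in the adaptive model.

*Proof:* Extend the variances to an i.i.d. sequence on $\mathbb Z$. The sequence $(\phi_i)$ is stationary and bounded. Reflection about the midpoint of link $i$ preserves the law of $c$ and changes the sign of $\phi_i$. Hence $\mathbb E\phi_i=0$.

We use the following case of [13, Theorem 21.1]. Let $\phi_i$ be the shifts of a centered, square-integrable function of an i.i.d. sequence. Suppose that $\phi_0$ can be approximated by functions of coordinates $-k,\dots,k$, with $L^2$ errors summable in $k$. Then $\sigma^2=\lim_n\operatorname{Var}(V_n)/n$ exists. If $\sigma>0$, the process $V_{\lfloor nx\rfloor}/(\sigma\sqrt n)$ converges in distribution to $W$. The approximation hypothesis holds here by (L1).

We now show that $\sigma>0$. Choose $a<b$ in the support of the law. Let $w$ be one period of the sequence in Lemma 5, with length $L$ and sum $\Phi$. Reversal changes the sign of the sum, so we may assume that $\Phi>0$.

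Consider a block of $mL$ consecutive links among $1,\dots,n$. Let $U$ be a small neighborhood of the word consisting of $m$ copies of $w$, and let $U'$ be its reversal. Both sets have positive probability. Fix all variances outside the block.

By (L1) and (L2), if the neighborhood is small enough, the sum of the $\phi_i$ over the block is $m\Phi+O(1)$ on $U$ and $-m\Phi+O(1)$ on $U'$. By (L1), changing the block changes the sum of all other terms by $O(1)$. These constants depend only on $\kappa$. We can therefore fix $m$ so that $V_n$ decreases by at least 1 whenever the block is changed from a point of $U$ to a point of $U'$.

The conditional expectation of $V_n$ given the block has the same property, so its variance is at least $\mathbb P(U)\mathbb P(U')$. The conditional expectations given disjoint blocks are orthogonal projections of $V_n$ onto mutually orthogonal spaces of centered functions. Bessel's inequality gives

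$$\operatorname{Var}(V_n)\ge\Big\lfloor\frac n{mL}\Big\rfloor\,\mathbb P(U)\mathbb P(U'),$$

and hence $\sigma>0$.

By (11) and the continuous mapping theorem,

$$\frac{\ln g}{\sigma\sqrt n}\Rightarrow\max_{0\le x\le1}\Big(W(x)-\min_{0\le y\le x}W(y)\Big).$$

By Lévy's theorem, the process in parentheses has the law of $|W|$. Lemma 1 completes the proof. ∎

The limit is positive almost surely. Thus, for every fixed $k$, the probability that $\tau\le n^k$ tends to zero, however narrow the fixed nondegenerate law may be.

## VI. Conclusions

For scalar relative measurements with reciprocal noise, the convergence guarantees for gSPAWN cannot be improved to polynomial bounds. When the variance ratio grows without bound but subexponentially, the exact worst-case bases are 2 for the relaxation time and 4 for the MSD with fixed measurements. On a line, any nondegenerate i.i.d. variation within a bounded ratio already makes the relaxation time superpolynomial. Removing the reported confidences from the weights gives the Jacobi method, which keeps the fixed size broadcast and has polynomial bounds.

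We have not determined the exact base for a fixed variance ratio. The behavior of gSPAWN on two-dimensional networks with random variances also remains open.

## Appendix: Proof of Lemma 5

We use the periodic sequence whose four runs are

$$a^R\,b^R\,a^{2R}\,b^{2R},$$

where exponents denote repetition and $R$ is large. A *junction* is a node between two runs. Scaling all link and belief variances by a common factor preserves (10) and the $\phi_i$, so we normalize to $ab=1$.

*Step 1: a conserved quantity.* For constant link variance, (10) is, after a change of variables, a map of the integrable family in [14]. We verify its invariant directly. For a link of variance $c$ whose ends have belief variances $p$ and $p'$, let

$$E=\frac{c^2\,[\,2p^2+2p'^2-2pp'+c(p+p')-c^2\,]}{(c+p)^2(c+p')^2}.$$

This expression is symmetric in $p$ and $p'$. The product of the two weights used by the end with variance $p$ is $q=p(c+p'-p)/(c+p')^2$. Expanding shows that

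$$(1+p/c)^2E=2-(2p+3c)\,q/p.\tag{12}$$

The numbers $p$ and $q$ depend only on the node. Hence $E$ is constant along each run. Denote its four values by $E_1,\dots,E_4$.

Consider a junction between an $a$-run with invariant $x$ and a $b$-run with invariant $y$. Eliminating $q$ from (12) gives

$$H(p,x,y):=A(p)x-B(p)y-6(b-a)=0,\tag{13}$$

where

$$A(p)=(1+p/a)^2(2p+3b),\qquad B(p)=(1+p/b)^2(2p+3a).$$

*Step 2: long runs.* A constant sequence $c$ has $\bar p_i=c$ and $E=3/16$. Applying (L1) at the middle of each run shows that $E_k\to3/16$ as $R\to\infty$. Similarly, near each junction, the belief variances converge to those of the step sequence $\cdots aaabbb\cdots$ or its reflection.

Let $p_*$ be the junction variance in the step sequence. All belief variances of that sequence lie in $[a,b]$, so (10) gives $a<p_*<b$. The neighbor on the $a$-side has belief variance at most $(a+b)/2<b$, and the neighbor on the $b$-side has belief variance at least $a$. The junction therefore gives weight strictly greater than $1/2$ to its $a$-side. For large $R$, this also holds at all four junctions of the periodic sequence.

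Put $\nu=a+b>2$ and $z=(a+p)(b+p)=1+\nu p+p^2$. We have

$$A-B=(b-a)\big[\,3+6\nu p+(3\nu^2+1)p^2+2\nu p^3\,\big].$$

Thus, at $x=y=3/16$,

$$H_p=\tfrac38(b-a)(3\nu z+p)>0.\tag{14}$$

By the implicit function theorem, (13) has a unique smooth solution $p=P(x,y)$ near $(p_*,3/16,3/16)$. For large $R$, it gives all four junction variances.

*Step 3: the period sum.* The $\phi_i$ telescope within each run. Let $\psi(p)=\ln\frac{b+p}{a+p}$ and $\Psi=\psi\circ P$. The period sum is

$$\begin{aligned}
\Phi&=\Psi(E_1,E_2)-\Psi(E_3,E_2)+\Psi(E_3,E_4)-\Psi(E_1,E_4)\\
&=\int_{E_3}^{E_1}\!\int_{E_4}^{E_2}\Psi_{xy}\,dy\,dx .
\end{aligned}\tag{15}$$

Since $P_x=-A/H_p$ and $P_y=B/H_p$, differentiation gives

$$\Psi_{xy}=-\frac1{H_p}\,\frac{\partial}{\partial p}\Big(\frac{\psi'AB}{H_p}\Big),$$

where $x$ and $y$ are held fixed in the last derivative. We have $\psi'=-(b-a)/z$ and $AB=z^2(2p+3a)(2p+3b)$. At $x=y=3/16$, (14) therefore gives

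$$\frac{\psi'AB}{H_p}=-\frac83\cdot\frac{(2p+3a)(2p+3b)}{3\nu+p/z}.$$

The logarithmic derivative of the last fraction is

$$\frac2{2p+3a}+\frac2{2p+3b}-\frac{1-p^2}{z^2(3\nu+p/z)} .$$

This is positive for $p\ge1$. For $0<p<1$, the first term exceeds $2/5$ because $a<1$, and the subtracted term is less than $1/6$. Hence $\Psi_{xy}$ has a fixed nonzero sign near $(3/16,3/16)$. By (15), it remains to show that $E_1\ne E_3$ and $E_2\ne E_4$.

*Step 4: runs of different lengths.* Suppose that $E_1=E_3$. The two junctions at the ends of the second run then have the same variance $P(E_1,E_2)$. By (12), they have the same product of weights. Each gives the larger weight to its $a$-side, so these weights are equal. Their neighbors on the $a$-sides consequently have equal belief variances.

Equation (10) now shows that the belief variances, read outward from the two junctions into the adjacent $a$-runs, agree for $R$ steps. On one side, this brings us to a junction, whose variance tends to $p_*$. On the other side, it brings us to the middle of the run $a^{2R}$, whose variance tends to $a$. Since $p_*\ne a$, this is impossible for large $R$.

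The same argument at the two ends of the third run, using $p_*\ne b$, shows that $E_2\ne E_4$. Therefore $\Phi\ne0$ for all sufficiently large $R$. ∎
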